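\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SOPT}{\overline{\mathrm{OPT}}}
\newcommand{\COPT}{\widehat{\mathrm{OPT}}}

\begin{document}

\title{Optimal Rates and the Approximation Threshold\\ for Multi-LLM Query Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often to query each of several large language models (LLMs) so that every one of $L$ possible labels $y$ is misclassified with probability at most $\alpha_y$, at minimum cost. \citet{dean} replace these constraints by a Chernoff surrogate and prove that, on a fixed instance, it inflates the optimal cost by a factor $1+O(\log\log(1/\alpha_{\min})/\log(1/\alpha_{\min}))$. We first show that their surrogate loses this much on every instance. We then remove the iterated logarithm by a closed-form calibration of the tolerances. The calibrated surrogate preserves feasibility and exceeds the true optimum by at most an additive constant, which gives the ratio $1+O(1/\log(1/\alpha_{\min}))$. We also prove the non-asymptotic ratio $1+O(B\log L/\log(1/\alpha_{\max}))$ with an absolute constant, where $B\ge1$ bounds the log-likelihood ratios, and we show that this order is optimal in all three parameters. Finally, we determine the approximability of the problem at small tolerances when $L$ is part of the input. One linear program attains, up to $1+\varepsilon$, an explicit ratio $\rho(B)\in(1,2]$, and every smaller ratio is NP-hard to attain.
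\end{abstract}
\textit{Keywords: large language models, query optimization, sharp large deviations, hardness of approximation}

\section{Introduction}

A single answer from a large language model (LLM) is often too unreliable to act on. A standard remedy is to put the same question to several models, several times each, and to pool the answers. The models have different prices and confuse different pairs of labels, so the cost of reaching a given reliability depends on how the queries are divided among them.

\citet{dean} formulate this decision as an integer program with one error constraint for each possible true label. They prove that it is NP-hard and replace each constraint by a sum of Chernoff bounds. Their main theorem compares the optimal costs of the two programs. On a fixed instance, the ratio is
\[
1+O\!\left(\frac{\log\log(1/\alpha_{\min})}{\log(1/\alpha_{\min})}\right)
\]
as the smallest tolerance $\alpha_{\min}$ tends to zero. They also give an approximation scheme for the surrogate when the number of labels is fixed.

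These guarantees have three limits. They allow the amount overpaid to grow without bound. Their constants depend on the number of models, the prices, the prior, and how weakly the labels are separated. They also give no efficient algorithm for tasks with many labels. \textbf{We therefore study the following questions:}
\begin{enumerate}
\item[\emph{(i)}] \emph{How close to the true optimum can a tractable, feasibility-preserving surrogate come, and which features of the instance control the loss?}
\item[\emph{(ii)}] \emph{What approximation ratio is attainable in polynomial time when the number of labels is not fixed?}
\end{enumerate}

\subsection{Our Main Results and Contributions}

\textbf{A surrogate with bounded excess cost.} We enlarge each tolerance by an explicit factor of order $\sqrt{\log(1/\alpha_y)}$ before solving the Chernoff surrogate. The resulting plans still meet the original tolerances (Theorem~\ref{thm:feasible}), and the optimal one costs at most a constant more than the true optimum. The cost ratio thus improves to $1+O(1/\log(1/\alpha_{\min}))$ (Theorem~\ref{thm:tight}). The same theorem shows that no better analysis of the uncalibrated surrogate could give this rate.

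\textbf{A uniform and optimal rate.} Let $L$ be the number of labels, and let $B\ge1$ bound the log-likelihood ratio of one response. Whenever $\log(1/\alpha_{\max})\ge48B$, the cost ratio of the calibrated surrogate is at most
\[
1+\frac{48B(5+\log L)}{\log(1/\alpha_{\max})}
\]
(Theorem~\ref{thm:uniform}). No other feature of the instance enters. Any surrogate that keeps a fixed safety margin, however small, loses the same order on some instances (Proposition~\ref{prop:lower}).

\textbf{The exact approximation threshold.} For fixed $L$, a plan within an additive constant of the true optimum can be found in polynomial time. For unrestricted $L$ and small tolerances, a single linear program gives the ratio $(1+\varepsilon)\rho(B)$, with $\rho$ defined in \eqref{eq:rho} (Theorem~\ref{thm:alg}). For every $B>0$, it is NP-hard to achieve any ratio below $\rho(B)$ (Theorem~\ref{thm:hard}).

\subsection{Notations}
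Logarithms are natural. We write $\one$ for the all-ones vector, $\one\{\cdot\}$ for an indicator, and $u^+=\max\{u,0\}$. Scalar functions act on vectors coordinatewise. The subscripts $\min$ and $\max$ denote the extreme coordinates of a vector, and $\E[Z;A]$ means $\E[Z\one\{A\}]$. An \emph{instance} consists of the labels, prior, models and prices. Constants that depend only on the instance do not depend on the tolerances.

\section{Literature Review}

\paragraph{Multi-LLM query planning.}
The closest work is \citet{dean}. We take from it the model, the Chernoff surrogate, the padding of a plan by full rounds of queries, and the use of a grid of tilting parameters. To our knowledge, its Theorem~3 is the best earlier bound on the cost of a surrogate for this problem. \citet{li} study sequential sampling from heterogeneous LLMs with two labels, and \citet{ham} combine AI scores with sequential human review. Their policies react to the answers, whereas our plans are fixed in advance.

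\paragraph{Controlled sensing and information selection.}
\citet{nitinawarat} express the best non-adaptive error exponent as a max-min of Chernoff informations. The leading term of our cost expansion is the cost-weighted form of that quantity. \citet{vershinin} treat sampling costs in sequential tests, and \citet{bhargav} select subsets of sources by submodular optimization. We determine the cost up to a bounded remainder and settle how well its leading term can be approximated.

\paragraph{Sharp large deviations and divergence inequalities.}
It is classical that Chernoff bounds miss a square-root factor \citep{bahadur}, and non-asymptotic versions are due to \citet{talagrand} and \citet{fan}. For one model and two labels, the second-order term in Theorem~\ref{thm:tight} follows from that theory. Proposition~\ref{prop:pair} is a variant whose constants depend on $B$ alone. We prove it with the zero-bias coupling of \citet{goldstein}. The Bhattacharyya distance is a classical design criterion \citep{kailath}, and it is well known to be at least half the Chernoff information. \citet{sason} compare $f$-divergences under bounded likelihood ratios. Lemma~\ref{lem:rho} is a sharp comparison of this kind for the logarithmic quantities that add across queries.

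\paragraph{Covering problems.}
Our rounding steps use randomized rounding and pessimistic estimators \citep{rt,raghavan}. Our reduction follows the use of two-prover games and complementary subsets in hardness proofs for set cover \citep{lund,feige}. Here the gap has a different source. It comes from the choice of tilting parameters, and so it persists when query counts are large.

\section{Model and Preliminary Analysis}\label{s:model}

We use the model of \citet{dean}. The label $Y$ lies in $\Y=\{1,\dots,L\}$, where $L\ge2$, and has a positive prior $\pi$. There are $K$ models. A query to model $m$ costs $c_m>0$ and returns a symbol $x$ from a finite alphabet with probability $p_m(x\mid Y)>0$. All responses are independent given $Y$, and every two labels have different response laws under at least one model. Let $B>0$ satisfy
\[
\left|\log\frac{p_m(x\mid y')}{p_m(x\mid y)}\right|\le B\qquad\text{for all }m,x,y,y'.
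\]
Set $b=\max\{B,1\}$, $\Pi=\log(\pi_{\max}/\pi_{\min})$ and $c_\Sigma=\sum_mc_m$.

A \emph{query plan} $r\in\mathbb Z_{\ge0}^K$ collects responses $X_{m,1},\dots,X_{m,r_m}$ from model $m$ and costs $C(r)=\sum_mc_mr_m$. The prediction $\widehat Y$ is a label of maximum posterior probability (MAP). Ties are broken by a fixed order or uniformly at random, and all results hold under either convention. Write $\Pr_y$ for probability given $Y=y$, and let $P_e(y;r)=\Pr_y(\widehat Y\ne y)$. Given $\alpha\in(0,1)^L$, the problem is
\begin{equation}\label{eq:opt}
\OPT(\alpha)=\min_{r\in\R(\alpha)}C(r),\qquad
\R(\alpha)=\{r\in\mathbb Z_{\ge0}^K:P_e(y;r)\le\alpha_y\text{ for all }y\}.
\end{equation}
We abbreviate
\[
t_y=\log(1/\alpha_y),\qquad T=\log(1/\alpha_{\min}),\qquad t_0=\log(1/\alpha_{\max}).
\]
In computational statements, all data are rational numbers written in binary.

\begin{definition}[Pairwise exponents]
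For $y\ne y'$, $s\in[0,1]$ and $r\in\mathbb R_{\ge0}^K$, let
\begin{gather*}
w_m^{y,y'}(s)=-\log\sum_xp_m(x\mid y)^{1-s}p_m(x\mid y')^s,\qquad
W_{y,y'}(r;s)=\sum_mr_mw_m^{y,y'}(s),\\
I_{y,y'}(r)=\max_{s\in[0,1]}W_{y,y'}(r;s),\qquad
J_{y,y'}(r)=\max_{s\in[0,1]}\Big\{W_{y,y'}(r;s)-s\log\frac{\pi(y')}{\pi(y)}\Big\}.
\end{gather*}
\end{definition}

Each $w_m^{y,y'}$ is concave, vanishes at $0$ and $1$, and takes values in $[0,B]$. The Chernoff information $I_{y,y'}$ is symmetric in the two labels, and it is nondecreasing and positively homogeneous in $r$. Moreover, $J_{y,y'}\ge0$ and $|J_{y,y'}-I_{y,y'}|\le\Pi$. The log posterior odds of $y'$ against $y$ are
\[
\Delta_{y,y'}(r)=\log\frac{\pi(y')}{\pi(y)}+\sum_{m=1}^K\sum_{i=1}^{r_m}\log\frac{p_m(X_{m,i}\mid y')}{p_m(X_{m,i}\mid y)}.
\]
The union bound and the Chernoff bound give \citep[Theorem~2]{dean}
\begin{equation}\label{eq:union}
P_e(y;r)\le\sum_{y'\ne y}\Pr\nolimits_y(\Delta_{y,y'}(r)\ge0)\le\overline P_e(y;r):=\sum_{y'\ne y}e^{-J_{y,y'}(r)}.
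\end{equation}
Replacing $P_e$ by $\overline P_e$ in \eqref{eq:opt} defines the \emph{Chernoff surrogate}, with feasible set $\overline\R(\alpha)$ and optimal cost $\SOPT(\alpha)$. Both problems are feasible, since $J_{y,y'}(n\one)\to\infty$ as $n\to\infty$. All proofs are in the Appendices.

\subsection{Hardness of Approximation}

At small tolerances, the constraints essentially ask that every $I_{y,y'}(r)$ be large. Each $I_{y,y'}$ is a maximum of linear functions, so the feasible region need not be convex. Fixing $s=1/2$ makes the constraints linear. The price of doing so is
\begin{equation}\label{eq:rho}
\rho(B)=\frac{2(\mu\log\mu-\mu+1)}{(e^{B/2}-1)^2},\qquad\text{where }\mu=\frac{e^B-1}{B}.
\end{equation}

\begin{lemma}[Chernoff versus Bhattacharyya]\label{lem:rho}
Let $P,Q$ be positive distributions on a finite set with $|\log(Q/P)|\le B$, and let $w(s)=-\log\sum_xP(x)^{1-s}Q(x)^s$. Then
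\[
\max_{s\in[0,1]}w(s)\le\rho(B)\,w(1/2).
\]
For every $\lambda<\rho(B)$, some such pair of rational distributions on two points satisfies $\max_sw(s)>\lambda w(1/2)$.
\end{lemma}

We have $1<\rho(B)\le2$, and $\rho(B)\to2$ as $B\to\infty$. For moderate likelihood ratios the constant is small: $\rho(\log10)\approx1.035$ and $\rho(\log100)\approx1.122$. The next theorem shows that this loss cannot be avoided in polynomial time unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[Hardness of approximation]\label{thm:hard}
Fix $B>0$ and $1\le\lambda<\rho(B)$. There is a constant $A$ with the following property. Let $a_L\in(0,L^{-A}]$ be any sequence of rationals computable in time polynomial in $L$. Then it is NP-hard to approximate $\OPT(a_L\one)$ within a factor $\lambda$, even with a uniform prior, binary responses, and log-likelihood ratios bounded by $B$.
\end{theorem}

The theorem covers both polynomially and exponentially small tolerances. It strengthens the NP-hardness of exact optimization \citep[Theorem~1]{dean} and rules out a polynomial-time approximation scheme for unrestricted $L$. Theorem~\ref{thm:alg} gives the matching algorithm.

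\section{Query Design: Calibrated Surrogate Problem}\label{s:design}

The Chernoff bound overstates a small error probability by an unbounded factor. We show that this factor is determined by the bound itself, up to a constant depending only on $B$. It can therefore be corrected by changing the tolerances, without changing the form of the surrogate.

\subsection{Upper Bound Construction}

Let $\Gamma=(1+4B)e^B$.

\begin{proposition}[Two-sided pairwise bound]\label{prop:pair}
Fix a plan $r$ and labels $y\ne y'$. Write $J=J_{y,y'}(r)$ and $J'=J_{y',y}(r)$.
\begin{enumerate}
\item[(a)] If $J>0$ and $J'>0$, then $\displaystyle\Pr\nolimits_y(\Delta_{y,y'}(r)\ge0)\le\frac{\Gamma e^{-J}}{\sqrt{8J}}$.
\item[(b)] If $W_{y,y'}(r;1/2)\ge1$, and either $J=0$ or $J'>0$, then $\displaystyle\Pr\nolimits_y(\Delta_{y,y'}(r)>0)\ge\frac{e^{-12b-J}}{\sqrt{1+J}}$.
\end{enumerate}
\end{proposition}

Neither bound involves the number of queries. This matters when a plan uses very many cheap and nearly uninformative responses.

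\begin{definition}[Calibrated tolerances]
Given $\alpha\in(0,1)^L$, let
\[
\beta_y=\alpha_y\max\Big\{1,\frac{\sqrt{\log(1/\alpha_y)}}{\Gamma}\Big\}.
\]
The \emph{calibrated surrogate} minimizes $C(r)$ over $\overline\R(\beta)$. Its optimal cost is $\COPT(\alpha):=\SOPT(\beta)$.
\end{definition}

Put $g(u)=u-\frac12\log(1+u)$. We have $\sqrt{1+u}/(\sqrt2\,\Gamma)\le\max\{1,\sqrt u/\Gamma\}\le\sqrt{1+u}$ and $\log(\sqrt2\,\Gamma)\le b+\log(5\sqrt2\,b)\le3b$. Hence
\begin{equation}\label{eq:beta}
t_y/2\le g(t_y)\le\log(1/\beta_y)\le g(t_y)+3b.
\end{equation}

\begin{theorem}[Calibration preserves feasibility]\label{thm:feasible}
For every instance and every $\alpha\in(0,1)^L$,
\[
\overline\R(\alpha)\subseteq\overline\R(\beta)\subseteq\R(\alpha),\qquad\text{so}\qquad\OPT(\alpha)\le\COPT(\alpha)\le\SOPT(\alpha).
\]
If $t_0>\Gamma^2$, then also $\overline\R(\beta)\subseteq\R(\alpha/2)$.
\end{theorem}

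\subsection{Tightness of Optimization Decisions}

The lower bound in Proposition~\ref{prop:pair} gives a near-converse of Theorem~\ref{thm:feasible}.

\begin{lemma}[Exponents of feasible plans]\label{lem:nec}
Let $r\in\R(\alpha)$ and $y\ne y'$.
\begin{enumerate}
\item[(a)] If $t_0>12b$, then $J_{y,y'}(r)\ge g(t_y)-12b$.
\item[(b)] For all $\alpha\in(0,1)^L$, we have $J_{y,y'}(r)\ge g(t_y)-G$, where $G$ depends only on the instance.
\end{enumerate}
\end{lemma}

All three optimal costs can now be described by one continuous program. For $\tau\in\mathbb R^L$, let
\[
V(\tau)=\min\{C(x):x\in\mathbb R_{\ge0}^K,\ I_{y,y'}(x)\ge\tau_y\text{ for all }y\ne y'\}.
\]
Write $t=(t_y)_{y\in\Y}$. The following is our main result.

\begin{theorem}[Sharp optimization-level tightness]\label{thm:tight}
Fix an instance. Uniformly over $\alpha\in(0,1)^L$,
\begin{equation}\label{eq:expand}
\OPT(\alpha)=V(g(t))+O(1),\quad\ \COPT(\alpha)=\OPT(\alpha)+O(1),\quad\ \SOPT(\alpha)=V(t)+O(1).
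\end{equation}
Consequently, as $\alpha_{\min}\to0$,
\[
1\le\frac{\COPT(\alpha)}{\OPT(\alpha)}\le1+O\!\left(\frac1{\log(1/\alpha_{\min})}\right),
\qquad
\frac{\SOPT(\alpha)}{\OPT(\alpha)}=1+\Theta\!\left(\frac{\log\log(1/\alpha_{\min})}{\log(1/\alpha_{\min})}\right).
\]
\end{theorem}

The upper bound in the last relation is Theorem~3 of \citet{dean}. The lower bound shows that every plan feasible for their surrogate overpays by $\Omega(\log\log(1/\alpha_{\min}))$. When all tolerances equal $e^{-T}$, we can be more explicit. With $\kappa=V(\one)$, \eqref{eq:expand} gives, as $T\to\infty$,
\[
\OPT=\kappa\big(T-\tfrac12\log T\big)+O(1),\qquad
\frac{\SOPT}{\OPT}=1+\frac{\log T}{2T}+O\Big(\frac1T\Big).
\]

The constants in Theorem~\ref{thm:tight} depend on the instance, because its proof adds queries to every model, however expensive or weak. We can instead repeat a random sample of the queries that the optimal plan already makes. This gives a bound with absolute constants.

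\begin{theorem}[Uniform tightness]\label{thm:uniform}
For every instance and every $\alpha$ with $\log(1/\alpha_{\max})\ge48b$,
\[
1\le\frac{\COPT(\alpha)}{\OPT(\alpha)}\le1+\frac{48\,b\,(5+\log L)}{\log(1/\alpha_{\max})}.
\]
\end{theorem}

The order of this bound cannot be improved, because the true optimum itself can change by that much under an arbitrarily small change of the tolerances.

\begin{proposition}[Optimality of the rate]\label{prop:lower}
Let $B\ge1$, $\xi>0$ and $L=2^{d+1}-2$ for an integer $d\ge1$. There are instances with these values of $B$ and $L$, and tolerance vectors with arbitrarily small $\alpha_{\max}$, such that
\[
\frac{\OPT(\alpha/(1+\xi))}{\OPT(\alpha)}\ge1+\frac{B\log L}{50\log(1/\alpha_{\max})}.
\]
\end{proposition}

Thus any surrogate whose feasible plans meet the tolerances with a factor $1+\xi$ to spare incurs this loss. By the last statement of Theorem~\ref{thm:feasible}, this includes the calibrated surrogate.

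\subsection{Approximation Algorithms for the Original Problem}

Once a tilting parameter is fixed for each pair of labels, a linear program gives a sufficient condition for calibrated feasibility. The following algorithm enumerates these parameters on a grid.

\begin{algo}[Calibrated linear programming]\label{alg}
The input is an instance, a tolerance vector $\alpha$, an integer $N\ge2$, and $\delta\in(0,1/2]$.
\begin{enumerate}
\item For $y<y'$, set $\tau_{y,y'}=\log\big(L/\min\{\beta_y,\beta_{y'}\}\big)+\Pi$.
\item For every choice of $s_{y,y'}\in\{1/N,\dots,(N-1)/N\}$, $y<y'$, solve
\[
\min\{C(x):x\in\mathbb R_{\ge0}^K,\ W_{y,y'}(x;s_{y,y'})\ge\tau_{y,y'}\text{ for all }y<y'\}.
\]
Keep the cheapest solution $x$ and its program.
\item Form $\lceil x\rceil$. If $L^2\exp(-\delta^2\tau_{\min}/(2b))\le\delta/2$, also round $x$ by Lemma~\ref{lem:round}.
\item Return the cheapest plan $\widehat r$ formed in Step 3.
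\end{enumerate}
\end{algo}

The algorithm solves $(N-1)^{L(L-1)/2}$ linear programs. For $N=2$, it solves only one.

\begin{theorem}[Approximation guarantees]\label{thm:alg}
The output of Algorithm~\ref{alg} lies in $\R(\alpha)$.
\begin{enumerate}
\item[(a)] Take $N=\lceil T\rceil+2$ and $\delta=1/2$. The running time is polynomial for fixed $L$, and $C(\widehat r)\le\OPT(\alpha)+O(1)$ for all $\alpha$, with a constant depending only on the instance.
\item[(b)] Fix $\varepsilon\in(0,1]$ and take $N=2$ and $\delta=\varepsilon/10$. The running time is polynomial for unrestricted $L$. There is a constant $A_\varepsilon$, depending only on $\varepsilon$, such that
\[
C(\widehat r)\le(1+\varepsilon)\rho(B)\,\OPT(\alpha)\qquad\text{whenever }\log(1/\alpha_{\max})\ge A_\varepsilon\,b\log(1/\pi_{\min}).
\]
\end{enumerate}
\end{theorem}

Both guarantees are relative to the true optimum. Under a uniform prior, the condition in (b) reads $\alpha_{\max}\le L^{-A_\varepsilon b}$, which is the regime of Theorem~\ref{thm:hard}. Unless $\mathrm P=\mathrm{NP}$, the approximation threshold in this regime is therefore exactly $\rho(B)$.

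\section{Conclusion}

The iterated logarithm in the guarantee of \citet{dean} is a real cost of their surrogate, and a change of tolerances removes it. The remaining relative loss has order $b\log L/\log(1/\alpha_{\max})$ in the worst case. With many labels, computation imposes a further loss, which is exactly $\rho(B)$.

We have not optimized the numerical constants. In particular, calibration changes $\alpha_y$ only when $\log(1/\alpha_y)>\Gamma^2$, which is a very small tolerance unless $B$ is small. When no tolerance is that small, Theorem~\ref{thm:uniform} is a uniform guarantee for the original surrogate.

\begin{thebibliography}{99}
\bibitem[Bahadur and Ranga Rao(1960)]{bahadur} Bahadur RR, Ranga Rao R (1960) On deviations of the sample mean. \emph{Ann. Math. Statist.} 31(4):1015--1027.
\bibitem[Bhargav et~al.(2024)]{bhargav} Bhargav J, Ghasemi M, Sundaram S (2024) Submodular information selection for hypothesis testing with misclassification penalties. arXiv:2405.10930.
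\bibitem[Dean et~al.(2026)]{dean} Dean A, Zhang Z, Jasin S, Liu Y (2026) Multi-LLM query optimization. arXiv:2603.24617.
\bibitem[Fan et~al.(2012)]{fan} Fan X, Grama I, Liu Q (2012) Sharp large deviation probabilities for sums of independent bounded random variables. arXiv:1206.2501.
\bibitem[Feige(1998)]{feige} Feige U (1998) A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45(4):634--652.
\bibitem[Goldstein and Reinert(1997)]{goldstein} Goldstein L, Reinert G (1997) Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.} 7(4):935--952.
\bibitem[Griesmer(1960)]{griesmer} Griesmer JH (1960) A bound for error-correcting codes. \emph{IBM J. Res. Develop.} 4(5):532--542.
\bibitem[Ham et~al.(2026)]{ham} Ham DW, Zhao X, Jasin S, Yang F (2026) Human-AI-powered hypothesis testing: Cost-aware selective AI scoring and sequential human escalation. arXiv:2609.28859.
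\bibitem[Kailath(1967)]{kailath} Kailath T (1967) The divergence and Bhattacharyya distance measures in signal selection. \emph{IEEE Trans. Commun. Technol.} 15(1):52--60.
\bibitem[Li et~al.(2026)]{li} Li G, Liang A, Liu M, Lei M, Jasin S, Yang F, Baxi P (2026) Sequential sampling for binary classification: Two LLMs are (almost) all you need. arXiv:2604.01086.
\bibitem[Lund and Yannakakis(1994)]{lund} Lund C, Yannakakis M (1994) On the hardness of approximating minimization problems. \emph{J. ACM} 41(5):960--981.
\bibitem[Nitinawarat et~al.(2013)]{nitinawarat} Nitinawarat S, Atia GK, Veeravalli VV (2013) Controlled sensing for multihypothesis testing. \emph{IEEE Trans. Automat. Control} 58(10):2451--2464.
\bibitem[Raghavan(1988)]{raghavan} Raghavan P (1988) Probabilistic construction of deterministic algorithms: Approximating packing integer programs. \emph{J. Comput. System Sci.} 37(2):130--143.
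\bibitem[Raghavan and Thompson(1987)]{rt} Raghavan P, Thompson CD (1987) Randomized rounding: A technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica} 7(4):365--374.
\bibitem[Raz(1998)]{raz} Raz R (1998) A parallel repetition theorem. \emph{SIAM J. Comput.} 27(3):763--803.
\bibitem[Sason and Verd\'u(2016)]{sason} Sason I, Verd\'u S (2016) $f$-divergence inequalities. \emph{IEEE Trans. Inform. Theory} 62(11):5973--6006.
\bibitem[Talagrand(1995)]{talagrand} Talagrand M (1995) The missing factor in Hoeffding's inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31(4):689--702.
\bibitem[Vershinin et~al.(2025)]{vershinin} Vershinin G, Cohen A, Gurewitz O (2025) On cost-aware designs for sequential hypothesis testing. arXiv:2512.19067.
\end{thebibliography}

\newpage
\begin{center}\Large\textbf{Appendices}\end{center}
\appendix

\section{Proofs for Section~\ref{s:model}}

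The proof of Theorem~\ref{thm:hard} uses Lemma~\ref{lem:nec}(a), which is proved in Appendix~\ref{app:design} independently of this appendix.

\subsection{Proof of Lemma~\ref{lem:rho}}

\begin{proof}
The concave function $\phi(s)=1+s(e^B-1)-e^{sB}$ vanishes at $0$ and $1$. It is maximal where $e^{sB}=\mu$, with value $\mu\log\mu-\mu+1$. Also $\phi(1/2)=(e^{B/2}-1)^2/2$. Thus $\rho(B)=\max_s\phi(s)/\phi(1/2)$.

\textbf{Upper bound.} Exchanging $P$ and $Q$ if necessary, take $s\ge1/2$. Put $a=2s\in[1,2]$, $z=e^{B/2}$ and $U=\sqrt{Q/P}\le z$. Under $P$, we have $\E U^2=1$, $\E U^a=e^{-w(s)}$ and $h:=\E U=e^{-v}\le1$, where $v=w(1/2)$. Taylor's formula at $h$ gives
\[
U^a=h^a+ah^{a-1}(U-h)+(U-h)^2\,a(a-1)\int_0^1(1-\theta)\big((1-\theta)h+\theta U\big)^{a-2}d\theta.
\]
Since $a\le2$, $h\le1$ and $U\le z$, the coefficient of $(U-h)^2$ is at least
\[
\nu:=a(a-1)\int_0^1(1-\theta)(1-\theta+\theta z)^{a-2}d\theta=\frac{z^a-1-a(z-1)}{(z-1)^2}.
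\]
The integral form shows that $0\le\nu\le a(a-1)/2\le a-1\le1$. Taking expectations and using $\sinh(\nu v)\le\nu\sinh v$, we get
\[
\frac{\E U^a}{h^a}\ge1+\nu\,\frac{1-h^2}{h^a}=1+2\nu e^{(a-1)v}\sinh v\ge1+2e^{\nu v}\sinh(\nu v)=e^{2\nu v}.
\]
Hence $w(s)\le(a-2\nu)v$. Finally,
\[
a-2\nu=\frac{2+a(z^2-1)-2z^a}{(z-1)^2}=\frac{\phi(s)}{\phi(1/2)}\le\rho(B).
\]

\textbf{Sharpness.} Take $P=(\eta,1-\eta)$ and $Q=(\zeta\eta,1-\zeta\eta)$, with rational $\zeta\in(1,e^B]$ and small rational $\eta>0$. The likelihood-ratio bound holds, and $w(s)=\eta(1+s(\zeta-1)-\zeta^s)+O(\eta^2)$ uniformly in $s$. Let $\eta\to0$ and then $\zeta\to e^B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

We use the following form of the hardness of \textsc{Label Cover}. It results from applying parallel repetition \citep{raz} to the clause--variable game for 3SAT-5 \citep[Section~2]{feige}.

\begin{quote}
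For every $\theta>0$ there are an integer $d$ and finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a simple biregular bipartite graph with sides $\mathcal U,\mathcal V$ and degree $d$ on $\mathcal U$, with a map $f_{uv}:\Sigma\to\Sigma'$ on each edge. An assignment of symbols $j_u\in\Sigma'$ and $i_v\in\Sigma$ satisfies the edge $uv$ if $f_{uv}(i_v)=j_u$. One must distinguish the case in which some assignment satisfies all edges from the case in which every assignment satisfies at most a fraction $\theta$ of them.
\end{quote}

\begin{proof}
Choose rational $P,Q$ on two points by Lemma~\ref{lem:rho}, with $w^*:=\max_sw(s)>\lambda w(1/2)$. Choose a rational $\theta\in(0,1/4)$ such that
\begin{equation}\label{eq:gap}
\frac{1-4\theta}{1+\theta}\cdot\frac{w^*}{w(1/2)}>\lambda.
\end{equation}
Take a \textsc{Label Cover} input for this $\theta$, and put $n=|\mathcal V|$ and $k=\lceil d/2\rceil$.

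\textbf{Construction.} A \emph{block} is a triple $(u,F,S)$, where $u\in\mathcal U$, $F$ is a set of $k$ neighbors of $u$, and $S\subseteq\Sigma'$. Each block has two labels, $(u,F,S,0)$ and $(u,F,S,1)$. The prior is uniform. There are two kinds of models.
\begin{itemize}
\item For $v\in\mathcal V$ and $i\in\Sigma$, model $(v,i)$ has price $1$. Its response law under the label $(u,F,S,h)$ is $Q$ if $v\in F$ and $h=\one\{f_{uv}(i)\in S\}$. Otherwise it is $P$.
\item Each block has an \emph{identifier} model, whose law is $Q$ under the two labels of that block and $P$ under all others. The identifiers have equal prices, which sum to $\theta n/k$.
\end{itemize}
Since $d,\Sigma,\Sigma'$ are constants, the construction takes polynomial time. All tolerances equal $a_L$, so $T\ge A\log L$. Because the prior is uniform, $J_{y,y'}=I_{y,y'}$.

\textbf{Completeness.} Suppose that $(j_u),(i_v)$ satisfy every edge. Query each model $(v,i_v)$ exactly $\lceil(T+\log L)/(kw^*)\rceil$ times, and each identifier $\lceil(T+\log L)/w^*\rceil$ times.

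The identifiers give $I_{y,y'}\ge T+\log L$ for labels in different blocks. Within a block $(u,F,S)$, the $k$ models $(v,i_v)$ with $v\in F$ all have law $Q$ under the same label, namely the one with $h=\one\{j_u\in S\}$. Their exponents are therefore maximized at the same $s$, and again $I_{y,y'}\ge T+\log L$. By \eqref{eq:union} the plan is feasible, so
\begin{equation}\label{eq:yes}
\OPT\le\frac{(1+\theta)n}{kw^*}\,(T+\log L+kw^*).
\end{equation}

\textbf{Soundness.} Suppose that every assignment satisfies at most a fraction $\theta$ of the edges, and let $r$ be feasible. For large $A$, Lemma~\ref{lem:nec}(a) gives $I_{y,y'}(r)\ge T':=g(T)-12b>0$ for all pairs.

Let $r_v=\sum_ir_{(v,i)}$, and let $\bar r_u$ be the mean of $r_v$ over the neighbors of $u$. Let $F_u$ consist of $k$ neighbors with the smallest values $r_v$. Then $\sum_{v\in F_u}r_v\le k\bar r_u$, and each $v\in F_u$ has $r_v\le d\bar r_u/(d-k+1)\le2\bar r_u$. Define weights on $\Sigma'$ by
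\[
\omega_u(j)=\sum_{v\in F_u}\ \sum_{i:f_{uv}(i)=j}r_{(v,i)}.
\]
Assign to $u$ a symbol $j_u$ of largest weight. Assign to $v$ the symbol $i$ with probability $r_{(v,i)}/r_v$, or an arbitrary symbol if $r_v=0$. Let $\theta_u$ be the expected fraction of satisfied edges at $u$. The mean of $\theta_u$ over $\mathcal U$ is at most $\theta$, and
\[
\max_j\omega_u(j)=\sum_{v\in F_u}r_v\Pr(uv\text{ is satisfied})\le2\bar r_u\,d\,\theta_u\le4k\bar r_u\theta_u.
\]

Split $\Sigma'$ into $S$ and $S^c$ by placing each symbol in turn in the currently lighter part. The two parts differ in weight by at most $\max_j\omega_u(j)$, so each has weight at most $k\bar r_u(1+4\theta_u)/2$. By concavity, $w(s)+w(1-s)\le2w(1/2)$. For the two labels of the block $(u,F_u,S)$, this yields
\[
T'\le\max_s\{\omega_u(S)w(s)+\omega_u(S^c)w(1-s)\}\le k\bar r_u(1+4\theta_u)\,w(1/2).
\]
Hence $\bar r_u\ge(1-4\theta_u)T'/(kw(1/2))$. By biregularity, the mean of $\bar r_u$ over $\mathcal U$ equals $\sum_vr_v/n\le C(r)/n$. Therefore
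\begin{equation}\label{eq:no}
\OPT\ge\frac{(1-4\theta)n}{kw(1/2)}\,T'.
\end{equation}

\textbf{The gap.} Since $T\ge A\log L$ and $L\ge2$, the quotient $T'/(T+\log L+kw^*)$ tends to $1$ as $A\to\infty$, uniformly in $L$ and $a_L$. By \eqref{eq:gap}, for a large constant $A$ the bound \eqref{eq:no} exceeds $\lambda$ times the bound \eqref{eq:yes} by a constant factor. A $\lambda$-approximation thus distinguishes the two cases.
\end{proof}

\section{Proofs for Section~\ref{s:design}}\label{app:design}

\subsection{Supporting lemmas}

The first lemma replaces the Berry--Esseen theorem. It needs no lower bound on the variance.

\begin{lemma}[Mass just above the mean]\label{lem:window}
Let $S$ be a finite sum of independent centered random variables, each taking values in an interval of length at most $D$. Suppose that $\sigma^2=\E S^2>0$. Then, for $s>0$,
\[
\E[e^{-sS};S\ge0]\le\frac{1+2Ds}{2s\sigma},\qquad
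\Pr(0<S\le3D)\ge\frac1{12}\min\Big\{\frac{\sigma^2}{D^2},\frac D\sigma\Big\}.
\]
\end{lemma}

\begin{proof}
We use two facts from \citet[Lemma~2.1]{goldstein}. First, a centered variable $U$ with positive finite variance has a \emph{zero-bias} law, with density $\E[U;U>x]/\E U^2$, supported on the closed convex hull of the support of $U$. Second, the zero-bias law of an independent sum is obtained by choosing one summand with probability proportional to its variance and replacing it by an independent variable with that summand's zero-bias law. So there is a variable $S^*$ with $|S^*-S|\le D$ and density
\[
f(x)=\frac{\E[S;S>x]}{\sigma^2}\le\frac{\E S^+}{\sigma^2}\le\frac1{2\sigma}.
\]

If $S\ge0$, then $S^*\ge-D$ and $S\ge(S^*-D)^+$. The first quantity in the lemma is therefore at most $(2\sigma)^{-1}\int_{-D}^\infty e^{-s(x-D)^+}dx=(2D+1/s)/(2\sigma)$.

Now let $q=\Pr(0<S\le3D)$. For $x\in(D,2D]$, we have $\sigma^2f(x)\ge\E S^+-2Dq$. Since $q\ge\Pr(D<S^*\le2D)$, it follows that
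\[
q(\sigma^2+2D^2)\ge D\,\E S^+.
\]
The summands are bounded by $D$ in absolute value, so $\E S^4\le3\sigma^4+D^2\sigma^2$. H\"older's inequality gives
\[
2\E S^+=\E|S|\ge\frac{\sigma^3}{\sqrt{\E S^4}}\ge\frac{\sigma^2}{\sqrt{3\sigma^2+D^2}}.
\]
Thus $q\ge D\sigma^2/(12\max\{\sigma,D\}^3)$, which is the second claim.
\end{proof}

Fix $y\ne y'$ and $r\in\mathbb R_{\ge0}^K$. Write $W(s)=W_{y,y'}(r;s)$, $\ell=\log(\pi(y')/\pi(y))$, $\Psi(s)=s\ell-W(s)$ and $\sigma^2(s)=\Psi''(s)$. Since $W_{y',y}(r;s)=W(1-s)$, the two exponents of the pair are
\begin{equation}\label{eq:JJ}
J:=J_{y,y'}(r)=\Psi(0)-\min_{[0,1]}\Psi,\qquad J':=J_{y',y}(r)=\Psi(1)-\min_{[0,1]}\Psi.
\end{equation}
Under the tilted measure $\mathbb Q_s$, responses are independent, and those of model $m$ have law proportional to $p_m(\cdot\mid y)^{1-s}p_m(\cdot\mid y')^s$. For integer $r$, the variable $\Delta=\Delta_{y,y'}(r)$ has mean $\Psi'(s)$ and variance $\sigma^2(s)$ under $\mathbb Q_s$. For every set $A$ of outcomes,
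\begin{equation}\label{eq:tilt}
\Pr\nolimits_y(A)=e^{\Psi(s)}\,\E_{\mathbb Q_s}[e^{-s\Delta};A].
\end{equation}

\begin{lemma}[Tilted variances]\label{lem:var}
The following hold.
\begin{enumerate}
\item[(i)] $\sigma^2(s)\ge8e^{-2B}W(1/2)$ for all $s\in[0,1]$.
\item[(ii)] If $s\in[0,1]$ and $\Psi'(s)=0$, then $e^{-B}\sqrt{2J}\le s\sigma(s)\le e^B\sqrt{2J}$.
\item[(iii)] $W$ has a maximizer in $[s_B,1-s_B]$, where $s_B=1/(1+e^B)$.
\item[(iv)] For integer $r$, the Kullback--Leibler divergence satisfies $\mathrm{KL}(\Pr_{y'}\|\Pr_y)\le4e^{2B}W(1/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative in $s$ of the tilted variance of one log-likelihood ratio is its third central moment. In absolute value, this is at most $2B$ times the variance. Hence
\begin{equation}\label{eq:compare}
\sigma^2(u)\le e^{2B}\sigma^2(v)\qquad\text{for all }u,v\in[0,1].
\end{equation}
We combine \eqref{eq:compare} with identities obtained by integration by parts, using $W(0)=W(1)=0$.

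Part (i) follows from $W(1/2)=\frac12\int_0^1\min\{u,1-u\}\sigma^2(u)\,du$, in which the weight has total mass $1/8$. Part (ii) follows from $J=\int_0^su\sigma^2(u)\,du$.

Part (iii) is trivial if $W\equiv0$. Otherwise the maximizer $s$ is interior, and
\[
\int_0^su\sigma^2(u)\,du=W(s)=\int_s^1(1-u)\sigma^2(u)\,du.
\]
Thus $e^{-B}\le s/(1-s)\le e^B$.

For (iv), the divergence equals $-W'(1)=\int_0^1u\sigma^2(u)\,du\le\frac12e^{2B}\min\sigma^2$. The identity used for (i) gives $\min\sigma^2\le8W(1/2)$.
\end{proof}

The last supporting lemma is needed only to allow tolerances close to one.

\begin{lemma}[Success probabilities]\label{lem:success}
For each instance there is $p_0>0$ such that, for all $r$ and $y$, the probability $1-P_e(y;r)$ is either zero or at least $p_0$.
\end{lemma}

\begin{proof}
Otherwise, for some $y$, this probability is positive and tends to zero along a sequence of plans. Pass to a subsequence on which the query counts are constant for the models in a set $F$ and tend to infinity for all others. Let $\Y_0$ be the set of labels that no model outside $F$ distinguishes from $y$.

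The posterior ranking within $\Y_0$ depends only on the responses from $F$. Since $y$ is sometimes predicted, there is a pattern $x_F$ of these responses on which the MAP rule restricted to $\Y_0$ selects $y$ with positive probability. Under either tie convention, that probability is at least $1/L$.

For $y'\notin\Y_0$, we have $J_{y,y'}\to\infty$, and so $\Pr_y(\Delta_{y,y'}\ge0)\to0$. The success probability therefore has lower limit at least $\Pr_y(x_F)/L>0$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pair}}

\begin{proof}
\textbf{Part (a).} By \eqref{eq:JJ}, the minimum of $\Psi$ is below both endpoint values. So the minimizer $s$ is interior, $\Psi'(s)=0$ and $\sigma(s)>0$. Under $\mathbb Q_s$, the variable $\Delta$ is thus a sum of independent centered terms, each of range at most $2B$. By \eqref{eq:tilt}, Lemma~\ref{lem:window} and Lemma~\ref{lem:var}(ii),
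\[
\Pr\nolimits_y(\Delta\ge0)\le e^{-J}\frac{1+4B}{2s\sigma(s)}\le\frac{\Gamma e^{-J}}{\sqrt{8J}}.
\]

\textbf{Part (b).} If $J=0$, take $s=0$, so that $\Psi'(s)\ge0$. Otherwise $J,J'>0$, and we take the interior minimizer $s$, so that $\Psi'(s)=0$. Put $S=\Delta-\Psi'(s)$ and $\sigma=\sigma(s)$. In both cases,
\[
\Pr\nolimits_y(\Delta>0)\ge e^{-J}\E_{\mathbb Q_s}[e^{-sS};S>0],\qquad s\sigma\le e^b\sqrt{2J},\qquad\sigma^2\ge8e^{-2b},
\]
by \eqref{eq:tilt} and Lemma~\ref{lem:var}(i)--(ii).

Apply Lemma~\ref{lem:window} with $D=\max\{2b,\min\{\sigma,1/s\}\}$, where $1/0=\infty$. If $\sigma\le2b$, then $D=2b$, and the minimum in that lemma equals
\[
\sigma^2/(4b^2)\ge2e^{-2b}/b^2\ge e^{-3b}.
\]
If $\sigma>2b$, then $D\le\sigma$, and the minimum equals
\[
D/\sigma\ge\min\{1,1/(s\sigma)\}\ge e^{-3b}/\sqrt{1+J}.
\]
Since $sD\le2b$, we have $e^{-sS}\ge e^{-6b}$ on $\{0<S\le3D\}$. The claim now follows from $1/12\ge e^{-3b}$.
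\end{proof}

\subsection{Proof of Theorem~\ref{thm:feasible}}

\begin{proof}
The first inclusion holds because $\beta\ge\alpha$. Let $r\in\overline\R(\beta)$. By \eqref{eq:beta}, every ordered pair has $J_{y,y'}(r)\ge\log(1/\beta_y)\ge t_y/2>0$.

If $t_y\le\Gamma^2$, then $\beta_y=\alpha_y$, and \eqref{eq:union} gives $P_e(y;r)\le\alpha_y$. If $t_y>\Gamma^2$, the union bound and Proposition~\ref{prop:pair}(a) give
\[
P_e(y;r)\le\frac{\Gamma}{\sqrt{4t_y}}\sum_{y'\ne y}e^{-J_{y,y'}(r)}\le\frac{\Gamma\beta_y}{2\sqrt{t_y}}=\frac{\alpha_y}2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nec}}

\begin{proof}
The event $\Delta_{y,y'}(r)>0$ forces $\widehat Y\ne y$. So whenever Proposition~\ref{prop:pair}(b) applies, it gives
\begin{equation}\label{eq:nec}
t_y\le12b+J+\tfrac12\log(1+J).
\end{equation}
This implies $J\ge g(t_y)-12b$. Indeed, the conclusion is trivial if $J\ge t_y$, and otherwise $\log(1+J)\le\log(1+t_y)$.

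\textbf{Part (a).} Sum over all outcomes $x$ of the plan. By the Cauchy--Schwarz inequality,
\[
\alpha_y+\alpha_{y'}\ge\sum_x\min\{\Pr\nolimits_y(x),\Pr\nolimits_{y'}(x)\}
\ge\frac12\Big(\sum_x\sqrt{\Pr\nolimits_y(x)\Pr\nolimits_{y'}(x)}\Big)^2=\frac12e^{-2W(1/2)}.
\]
Since $t_0>12$, every pair has $W(1/2)\ge1$. No ordered pair can have $J=0$, because \eqref{eq:nec} would then give $t_y\le12b$. Hence Proposition~\ref{prop:pair}(b) applies to every ordered pair.

\textbf{Part (b).} If $W(1/2)\ge1+\Pi$, then $J,J'\ge1$ and \eqref{eq:nec} applies. Suppose instead that $W(1/2)<1+\Pi$. The event $\{\widehat Y=y'\}$ has probability at most $\alpha_y$ under $y$. Under $y'$, its probability is positive because $\alpha_{y'}<1$, and so it is at least $p_0$ by Lemma~\ref{lem:success}. The data-processing inequality and Lemma~\ref{lem:var}(iv) give
\[
p_0t_y-\log2\le\mathrm{KL}(\Pr\nolimits_{y'}\|\Pr\nolimits_y)\le4e^{2B}(1+\Pi).
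\]
Thus $t_y$ is bounded by a constant of the instance, and the claim follows from $J\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
\textbf{Stability of $V$.} The function $V$ is nondecreasing and positively homogeneous. Let $\gamma>0$ be the minimum of $W_{y,y'}(\one;s)$ over all pairs and all $s\in[s_B,1-s_B]$. By Lemma~\ref{lem:var}(iii), we have $I_{y,y'}(x+n\one)\ge I_{y,y'}(x)+n\gamma$ for all real $n\ge0$. Hence
\begin{equation}\label{eq:stable}
V(\tau+h\one)\le V(\tau)+hc_\Sigma/\gamma\qquad\text{for all }\tau\in\mathbb R^L,\ h\ge0.
\end{equation}

\textbf{The three costs.} Every $r\in\overline\R(\alpha)$ has $I_{y,y'}(r)\ge t_y-\Pi$. Conversely, if $I_{y,y'}(x)\ge t_y+\Pi+\log L$ for all pairs, then $\lceil x\rceil\in\overline\R(\alpha)$. By \eqref{eq:stable}, it follows that $\SOPT(\alpha)=V(t)+O(1)$. Applying this to $\beta$ and using \eqref{eq:beta} gives $\COPT(\alpha)=V(g(t))+O(1)$. By Lemma~\ref{lem:nec}(b) and Theorem~\ref{thm:feasible},
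\[
V\big(g(t)-(G+\Pi)\one\big)\le\OPT(\alpha)\le\COPT(\alpha).
\]
Another use of \eqref{eq:stable} proves \eqref{eq:expand}.

\textbf{The ratios.} Since $I_{y,y'}(x)\le B\,C(x)/c_{\min}$ and $g(T)\ge T/2$, we have $V(g(t))\ge c_{\min}T/(2B)$. Therefore, as $T\to\infty$,
\[
\frac{\COPT(\alpha)}{\OPT(\alpha)}=1+O(1/T),\qquad
\frac{\SOPT(\alpha)}{\OPT(\alpha)}=\frac{V(t)}{V(g(t))}\big(1+O(1/T)\big).
\]
By \eqref{eq:stable}, $V(t)\le V(g(t))+O(\log T)$. In the other direction, $\log(1+u)/u$ is decreasing, so $g(t_y)\le\big(1-\frac{\log(1+T)}{2T}\big)t_y$ for every $y$. Monotonicity and homogeneity then give
\[
\frac{V(t)}{V(g(t))}\ge1+\frac{\log(1+T)}{2T}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

\begin{proof}
The lower bound is part of Theorem~\ref{thm:feasible}. Let $r$ attain $\OPT(\alpha)$. By Lemma~\ref{lem:nec}(a), \eqref{eq:beta} and $t_0\ge48b$, every ordered pair satisfies
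\begin{equation}\label{eq:deficit}
J_{y,y'}(r)\ge\log(1/\beta_y)-15b,\qquad J_{y,y'}(r)\ge t_0/2-12b\ge t_0/4.
\end{equation}

\textbf{Random padding.} Put $h=15b+\log L$ and $\eta=8b(15+3\log L)/t_0$. Let $z_1,\dots,z_K$ be independent Poisson variables with means $\eta r_1,\dots,\eta r_K$.

Fix $y<y'$, and let $s$ minimize $\Psi$ for the plan $r$. By \eqref{eq:JJ} and \eqref{eq:deficit}, we have $W_{y,y'}(r;s)=(1-s)J+sJ'\ge t_0/4$. Since $0\le w_m^{y,y'}(s)\le b$ and $1-e^{-u}\ge u/2$ on $[0,1]$,
\[
\E\,e^{-W_{y,y'}(z;s)/b}=\exp\Big(-\eta\sum_mr_m\big(1-e^{-w_m^{y,y'}(s)/b}\big)\Big)\le e^{-\eta t_0/(8b)}=e^{-15}L^{-3}.
\]
Markov's inequality gives $\Pr(W_{y,y'}(z;s)<h)\le e^{h/b-15}L^{-3}\le L^{-2}$.

\textbf{Choosing an outcome.} There are fewer than $L^2/2$ pairs $y<y'$, and $\Pr(C(z)>2\eta C(r))\le1/2$. Hence some integer vector $z$ has $C(z)\le2\eta C(r)$ and $W_{y,y'}(z;s)\ge h$ for every pair, at that pair's minimizer $s$.

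Evaluating the definition of $J_{y,y'}$ at $s$, and that of $J_{y',y}$ at $1-s$, shows that adding $z$ raises both exponents by at least $h$. By \eqref{eq:deficit}, every ordered pair then has $J_{y,y'}(r+z)\ge\log(L/\beta_y)$. So $r+z\in\overline\R(\beta)$, and $\COPT(\alpha)\le(1+2\eta)\OPT(\alpha)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

We use the bound of \citet{griesmer}: a binary linear code of dimension $d$ and minimum distance at least $D$ has length at least $\sum_{i=0}^{d-1}\lceil D/2^i\rceil$.

\begin{proof}
\textbf{Construction.} The labels are the pairs $(v,h)$ with $v\in\mathbb F_2^d\setminus\{0\}$ and $h\in\{0,1\}$. The prior is uniform. We call $(v,0)$ and $(v,1)$ partners. Each model computes a bit from the label and reports it, flipped with probability $1/(1+e^B)$. For each nonzero $u\in\mathbb F_2^d$, a \emph{code model} of price $1$ computes $h\langle u,v\rangle$, and an \emph{identifier} computes $\one\{v=u\}$. The identifiers are priced below.

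Let $P,Q$ be the two response laws. Put $w=\log\cosh(B/2)$ and $\omega_j=\sum_x\min\{P^{\otimes j}(x),Q^{\otimes j}(x)\}$. Then $\omega_j$ is nonincreasing, and $\omega_j<(\sum_x\sqrt{P(x)Q(x)})^j=e^{-jw}$ for $j\ge1$.

Suppose that exactly $j$ queries of a plan distinguish two partners. Their two statewise errors then sum to at least $\omega_j$. Their two probabilities of being mistaken for each other sum to at most $\omega_j$, because the MAP rule never selects the less likely partner.

\textbf{A feasible plan.} Fix an integer $q\ge1$, and put $k=q2^{d-1}$ and $n=q(2^d-1)$. Let $r^0$ query each code model $q$ times, so that exactly $k$ queries distinguish each pair of partners. Let it also query every identifier many times, and set $\alpha_y=P_e(y;r^0)>0$. As the number of identifier queries grows, the probability of predicting a wrong $v$ tends to zero. We can therefore choose this number so that
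\[
\alpha_{(v,0)}+\alpha_{(v,1)}<\min\{(1+\xi)\omega_k,\ e^{-kw}\}\qquad\text{for all }v.
\]
Price the identifiers so that their queries cost $1/2$ in total. Then $\OPT(\alpha)\le n+1/2\le2k$. Also $t_0\ge kw$, which tends to infinity with $q$.

\textbf{The cost of a margin.} A plan $r\in\R(\alpha/(1+\xi))$ must distinguish each pair of partners by at least $k+1$ queries. Writing $r_u$ for the count of code model $u$, this means that $\sum_{u:\langle u,v\rangle=1}r_u\ge k+1$ for all $v\ne0$. The matrix with column $u$ repeated $r_u$ times thus generates a code of dimension $d$ and minimum distance at least $k+1$. Hence
\[
C(r)\ge\sum_{i=0}^{d-1}\Big\lceil\frac{k+1}{2^i}\Big\rceil=n+d.
\]
The ratio of the two optimal costs is therefore at least
\[
1+\frac{d-1/2}{2k}\ge1+\frac{(d-1/2)w}{2t_0}.
\]
Now $d-1/2\ge(d+1)/4\ge0.36\log L$. By convexity, $w\ge B\log\cosh(1/2)\ge0.12B$ for $B\ge1$. The claim follows because $0.36\cdot0.12/2>1/50$.
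\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

The following lemma is a standard use of pessimistic estimators \citep{raghavan}.

\begin{lemma}[Rounding]\label{lem:round}
Let $\delta\in(0,1/2]$. Suppose that $x\in\mathbb R_{\ge0}^K$ satisfies a nonempty system of at most $L^2$ constraints $a_j\cdot x\ge\tau_j$, where $a_j\in[0,b]^K$ and $L^2e^{-\delta^2\tau_{\min}/(2b)}\le\delta/2$. Then an integer solution $r\ge0$ with $C(r)\le\frac{1+\delta}{1-\delta}C(x)$ can be found deterministically, in time polynomial in the length of the data and in $\tau_{\max}$.
\end{lemma}

\begin{proof}
Let $x'=x/(1-\delta)$. Round each $x'_m$ independently to an adjacent integer $R_m$ with mean $x'_m$. Define
\[
\Phi=\frac{C(R)}{(1+\delta)C(x')}+\sum_j(1-\delta)^{(a_j\cdot R-\tau_j)/b}.
\]
Any outcome with $\Phi<1$ has the required properties.

Each $R_m$ is a sum of independent Bernoulli variables, and $(1-\delta)^u\le1-\delta u$ for $u\in[0,1]$. So $\E(1-\delta)^{uR_m}\le e^{-\delta ux'_m}$ for such $u$. The $j$th term of the sum therefore has mean at most
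\[
\exp\Big(-\frac{\tau_j}b\Big[\frac\delta{1-\delta}+\log(1-\delta)\Big]\Big)\le e^{-\delta^2\tau_j/(2b)}.
\]
Thus $\E\Phi\le1/(1+\delta)+\delta/2\le1-\delta/6$.

Fix the coordinates one at a time, each time taking the value with the smaller conditional mean of $\Phi$. These means are explicit sums of products. Computing them within $\delta/(20K)$ loses at most $\delta/10$ in total, so the final outcome has $\Phi<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\textbf{Feasibility.} The output satisfies $I_{y,y'}(\widehat r)\ge\tau_{y,y'}$ for all $y<y'$. Hence $J_{y,y'}(\widehat r)\ge\log(L/\beta_y)$ for all ordered pairs, and $\widehat r\in\overline\R(\beta)\subseteq\R(\alpha)$.

\textbf{Runtime and precision.} At a grid point $s$, a coefficient $w_m^{y,y'}(s)$ vanishes exactly when the two response laws coincide. Otherwise,
\[
w_m^{y,y'}(s)\ge\frac2N\,w_m^{y,y'}(1/2)\ge\frac{\|p_m(\cdot\mid y)-p_m(\cdot\mid y')\|_1^2}{4N}.
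\]
So, in polynomial time, we can round the coefficients down and the targets up to rationals, with relative error at most $\delta/(4N)$. This preserves the feasibility argument and raises the value of each linear program by a factor of at most $1+\delta/N$. The number $T$ and the targets are polynomially bounded in the input length. The running times follow from the count $(N-1)^{L(L-1)/2}$ of linear programs.

\textbf{Part (a).} Let $W\ge0$ be concave on $[0,1]$, with a maximizer in $[j/N,(j+1)/N]$. After reflecting $s$ if necessary, we have $j+1\ge(N+1)/2$. Then $j/N$ is a grid point, and concavity gives
\[
W(j/N)\ge\frac j{j+1}\max W\ge\frac{N-1}{N+1}\max W.
\]
Put $\tau'_y=\log(L/\beta_y)+\Pi$, and let $x$ attain $V(\tau')$. The last display shows that $\frac{N+1}{N-1}x$ is feasible for one of the linear programs. Hence $C(\widehat r)\le(1+O(1/N))V(\tau')+c_\Sigma$. By \eqref{eq:beta}, \eqref{eq:expand} and \eqref{eq:stable}, we have $V(\tau')=\OPT(\alpha)+O(1)$ and $V(\tau')=O(1+T)$. Since $N\ge1+T$, part (a) follows.

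\textbf{Part (b).} Let $r^*$ attain $\OPT(\alpha)$. Note that $\log(1/\pi_{\min})\ge\max\{\log L,\Pi\}$, and that $\tau_{y,y'}\ge t_0/2$ by \eqref{eq:beta}. If $A_\varepsilon\ge50/\delta$, then Lemma~\ref{lem:nec}(a) applies. With \eqref{eq:beta} and the symmetry of $I$, it gives
\[
I_{y,y'}(r^*)\ge\tau_{y,y'}-15b-\log L-2\Pi\ge\tau_{y,y'}-25b\log(1/\pi_{\min})\ge(1-\delta)\tau_{y,y'}.
\]
Applying Lemma~\ref{lem:rho} to each model gives $I_{y,y'}(r^*)\le\rho(B)W_{y,y'}(r^*;1/2)$. So $\rho(B)r^*/(1-\delta)$ is feasible for the single linear program.

Finally, $L^2e^{-\delta^2\tau_{\min}/(2b)}\le L^{2-\delta^2A_\varepsilon/4}\le\delta/2$ once $A_\varepsilon$ is large enough in terms of $\delta$. Lemma~\ref{lem:round} then applies. Including the factor lost to finite precision,
\[
C(\widehat r)\le\Big(\frac{1+\delta}{1-\delta}\Big)^2\rho(B)\,\OPT(\alpha)\le(1+\varepsilon)\rho(B)\,\OPT(\alpha).\qedhere
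\]
\end{proof}

\end{document}
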